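\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Break-Even Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When fresh arms are unlimited, a policy must decide when to stop trying them.
Osband showed that, for a prior with tail exponent $\alpha$, a reservation rule with price of order $1/T$ attains the optimal regret order $T^{\alpha/(\alpha+1)}$.
We give a simpler proof of the whole theorem.
The usual lower bound separates searching a lot from missing every good arm.
Ours subtracts a constant from the loss of each pull and checks that a single arm cannot profit on average.
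It takes one pointwise inequality and one use of independence, with no case split and no union bound.
The inequality holds for every prior and horizon, and it also gives the sharp leading constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Lower bounds for many-armed bandits usually rest on a dilemma.
A policy that tries many arms pays for the trials.
A policy that tries few is likely to miss the good ones.
Turning this into a proof means fixing a cutoff, estimating the probability of a miss, bounding the regret on each side, and balancing the results.

This is how Osband proves the main theorem of \emph{Delightful Exploration}, the prior-tail rate for reservation search~\citep[Theorem~2]{osband2026}.
The theorem has three parts: a regret upper bound, the price that implements it, and a matching lower bound.
The first two take a few lines each.
The work is in the third.

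We show that the dilemma can be skipped.
Give the policy an allowance of $y$ for every pull, so that it collects $Ty$ whatever it does.
The first pull of an arm costs a constant on average, which is far above the allowance.
Repeat pulls win something back only if the arm's loss is below $y$, and there are fewer than $T$ of them.
If $y$ is small enough, they cannot make up the deficit in expectation.
No arm turns an expected profit, so regret is at least $Ty$.
This accounting adapts an idea from the theory of index policies~\citep{weber1992,kleinberg2016}; Section~\ref{sec:related} gives the lineage.

We make two contributions.
First, we prove the full theorem from this one-arm calculation, using no outside result (Sections~\ref{sec:breakeven} and~\ref{sec:rate}).
Second, we show that the same calculation loses nothing to first order, even without a polynomial tail (Section~\ref{sec:sharp}).
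The first contribution does not depend on the second.

\section{Reservation Search}
\label{sec:model}

\subsection{Definition}

Arm values $X_1,X_2,\dots$ are independent draws from a prior $F$ on $[0,1]$, numbered in the order in which the arms are first pulled.
On each of $T$ rounds, a policy either repeats an old arm or pulls the next fresh arm and sees its value.
It may know $F$ and $T$, and it may use random coins that are independent of the values.

Write $Y_i=1-X_i$ for the loss of arm $i$ and $A_t$ for the arm pulled on round $t$.
The regret is $R_T=\E\sum_{t=1}^T Y_{A_t}$.
For a generic loss $Y$, put
\[
  r=\E[Y],\qquad p(y)=\Pr(Y\le y),\qquad g(y)=\E[(y-Y)^+].
\]

The \emph{reservation policy} has a tolerance $y>0$ and an override rate $\varepsilon\in(0,1]$.
It searches until it has seen a loss of at most $y$, and from then on it pulls the best arm seen.
On each search round, an independent coin makes it pull a fresh arm with probability $\varepsilon$.
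Otherwise it follows a host policy, about which we assume nothing.
The \emph{unthrottled} case is $\varepsilon=1$.

Delight-gated exploration admits a fresh arm when its expected improvement, multiplied by a surprisal cap $L>0$, is at least a price $\lambda$.
Expected improvement over the value $1-y$ is $g(y)$.
As in~\citep{osband2026}, the price corresponding to tolerance $y$ is therefore
\[
  \lambda_y=L\,g(y).
\]

\subsection{The Prior-Tail Rate}

\begin{theorem}[Prior-tail rate, Osband~\citep{osband2026}]
\label{thm:rate}
Suppose there are positive constants $\alpha,c_-,c_+,y_0$ such that
$c_-y^\alpha\le p(y)\le c_+y^\alpha$ for $0<y\le y_0$.
Fix $\varepsilon\in(0,1]$ and let $y_T\asymp(\varepsilon T)^{-1/(\alpha+1)}$.
As $T\to\infty$:
\begin{enumerate}
\item[(i)] the reservation policy with tolerance $y_T$ has
$R_T=O\bigl(\varepsilon^{-1/(\alpha+1)}T^{\alpha/(\alpha+1)}\bigr)$;
\item[(ii)] its price is $\lambda_{y_T}=\Theta\bigl(L/(\varepsilon T)\bigr)$;
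\item[(iii)] every policy has $R_T=\Omega\bigl(T^{\alpha/(\alpha+1)}\bigr)$.
\end{enumerate}
The implied constants depend only on $F$, its tail parameters, and the constants in the choice of $y_T$.
\end{theorem}

Setting $\varepsilon=1$ gives the unthrottled claims: regret $O(T^{\alpha/(\alpha+1)})$, price $\Theta(L/T)$, and optimality in order.

\section{Why It Holds: One Arm at a Time}
\label{sec:analysis}

We first prove a lower bound that makes no assumption on the prior.
The tail condition is then used only to choose $y$.

\subsection{No Arm Turns a Profit}
\label{sec:breakeven}

\begin{lemma}[Break-even bound]
\label{lem:breakeven}
If $y+(T-1)\,g(y)\le r$, then every policy has $R_T\ge Ty$.
\end{lemma}

\begin{proof}
Let $n_i$ be the number of pulls of arm $i$, so that $n_1+\dots+n_T=T$.
Then
\begin{align*}
  R_T-Ty
  &=\sum_{i=1}^T\E\bigl[n_i\,(Y_i-y)\bigr]\\
  &\ge\sum_{i=1}^T\E\Bigl[\one\{n_i\ge1\}\,\bigl(Y_i-y-(T-1)(y-Y_i)^+\bigr)\Bigr]\\
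  &=\bigl(r-y-(T-1)\,g(y)\bigr)\sum_{i=1}^T\Pr(n_i\ge1)\;\ge\;0.
\end{align*}
The second line keeps the first pull of each arm and applies $Y_i-y\ge-(y-Y_i)^+$ to its at most $T-1$ repeats.
The third line holds because the event $\{n_i\ge1\}$ is determined by $Y_1,\dots,Y_{i-1}$ and the policy's coins, and so is independent of $Y_i$.
\end{proof}

\subsection{From Break-Even to the Rate}
\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $T$ large enough that $y_T\le y_0$.

(i) Given the past, each search round ends the search with probability at least $\varepsilon c_-y_T^\alpha$.
The expected number of search rounds is at most the reciprocal of this.
A search round costs at most $1$ and a later round costs at most $y_T$, so
\[
  R_T\le\frac1{\varepsilon c_-y_T^\alpha}+Ty_T
  =O\bigl(\varepsilon^{-1/(\alpha+1)}T^{\alpha/(\alpha+1)}\bigr).
\]

(ii) We have $g(y)=\int_0^y p(s)\,ds$, so
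\begin{equation}
\label{eq:g}
  \frac{c_-}{\alpha+1}\,y^{\alpha+1}\le g(y)\le c_+\,y^{\alpha+1}
  \qquad(0<y\le y_0).
\end{equation}
Hence $\lambda_{y_T}=L\,g(y_T)=\Theta(L/(\varepsilon T))$.

(iii) Since $p(y)\to0$ as $y\downarrow0$, we have $r>0$.
Let $y=(r/(2c_+T))^{1/(\alpha+1)}$.
For large $T$ we have $y\le\min\{y_0,r/2\}$, and then $Tg(y)\le r/2$ by~\eqref{eq:g}.
Lemma~\ref{lem:breakeven} gives
\[
  R_T\ge Ty=\Bigl(\frac{r}{2c_+}\Bigr)^{1/(\alpha+1)}T^{\alpha/(\alpha+1)}.\qedhere
\]
\end{proof}

Ties at the threshold do not matter.
If the search stops only at a loss strictly below $y$, part~(i) is unchanged, because $\Pr(Y<y)=\lim_{s\uparrow y}p(s)\ge c_-y^\alpha$.

\subsection{Which Steps Disappear}
\label{sec:compare}

Parts (i) and (ii) are Osband's calculations, carried out once for all $\varepsilon$.
The simplification is in part~(iii).

The shortest earlier proof of (iii) that we know is~\citep[Appendix~G]{osband2026}.
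With $N$ the number of arms tried, it has five steps.
It proves $R_T\ge r\,\E[N]$.
It splits into cases by comparing $\E[N]$ with $1/(4p(y))$.
It bounds the probability of finding a good arm by a union bound over the $N$ arms.
It bounds the regret on the complementary event.
Finally, it balances the two cases.
Since $N$ is chosen adaptively, the first and third steps each rest on an independence argument like the one in Lemma~\ref{lem:breakeven}.

Our proof makes that independence argument once, for one function of the loss.
The expected number of arms tried appears only as a nonnegative factor, so it never has to be estimated.
The cutoff, the two cases, the union bound and the miss event are all gone.
What remains is to check the sign of one number.

\subsection{The Bound Is Sharp}
\label{sec:sharp}

The shorter argument also gives a stronger conclusion.
The largest allowance that Lemma~\ref{lem:breakeven} permits turns out to be the right tolerance for the reservation policy.
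Let $R_T^\star$ be the infimum of the regret over all policies.
Let $R_T(y)$ be the regret of the unthrottled reservation policy with tolerance $y$.

\begin{proposition}[Sharp constant for general priors]
\label{prop:sharp}
Suppose $F$ is not a point mass and $T\ge2$.
The equation $y+(T-1)g(y)=r$ has a unique root $b_T\in(0,r)$, and
\[
  Tb_T\;\le\;R_T^\star\;\le\;R_T(b_T)\;\le\;(T-1)\,b_T+\frac{b_T}{p(b_T)}\;\le\;\frac{Tb_T}{1-b_T/r}.
\]
If $p(y)>0$ for all $y>0$, then $R_T^\star\sim R_T(b_T)\sim Tb_T$ and $\lambda_{b_T}\sim Lr/T$.
\end{proposition}

Appendix~\ref{app:sharp} contains the proof.
For the uniform prior, $r=1/2$, $p(y)=y$ and $g(y)=y^2/2$, so $b_T=1/(1+\sqrt T)$.
The proposition then gives $\sqrt T-1<R_T^\star\le\sqrt T$ for every $T\ge2$.

\section{Limitations and Open Problems}
\label{sec:limits}

As in~\citep{osband2026}, the lower bound matches the unthrottled rate.
We do not claim that the dependence on $\varepsilon$ in part~(i) is optimal.

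Lemma~\ref{lem:breakeven} also covers noisy rewards with means $X_i$, provided the arms are independent.
The decision to try arm $i$ is still independent of $X_i$, and the proof uses nothing else about the feedback.
The upper bounds do need revealed values.
We therefore do not settle Osband's question about the regret of the delight gate with a greedy host and noisy rewards.

\section{Related Work}
\label{sec:related}

The rate in Theorem~\ref{thm:rate} is familiar from infinite-armed bandits, introduced by Berry et al.~\citep{berry1997}.
Wang, Audibert and Munos~\citep[Theorem~3]{wang2008} prove the lower bound for a general tail exponent.
Their proof uses two thresholds, the index of the first near-optimal arm, and the number of poor arms that precede it.
Bayati et al.~\citep{bayati2020} treat finitely many arms by exhibiting bad orderings of constant probability.
Lemma~\ref{lem:breakeven} needs neither construction.

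Sharp constants for noisy rewards are due to Berry et al.~\citep{berry1997}, Bonald and Prouti\`ere~\citep{bonald2013}, and Chan and Hu~\citep{chan2018}.
Chan and Hu's bound is the closest in form to ours.
It is $(1+o(1))T\zeta$, where $Tg(\zeta)$ equals the cost of testing an arm, and it assumes a prior density with a power-law asymptotic.
Proposition~\ref{prop:sharp} is a revealed-value counterpart that holds at finite horizons and needs no density.

The revealed-value model is also known as Feynman's restaurant problem.
Its exact solution uses thresholds that fall as the horizon approaches~\citep{christian2026}.
Russo and Van Roy~\citep{russo2018} study the fixed-threshold rule under discounting.
Our proof does not need to identify an optimal policy.

The accounting idea is not ours.
The break-even equation is a finite-horizon form of Weitzman's reservation equation~\citep{weitzman1979}, and $1-b_T$ is the finite-horizon index of a fresh arm in the sense going back to Bradt, Johnson and Karlin~\citep{bradt1956}.
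Weber~\citep{weber1992} proves the Gittins index theorem by charging each pull so that no arm is profitable.
Kleinberg, Waggoner and Weyl~\citep[Lemma~1]{kleinberg2016} prove Pandora's rule using the independence of a box's value from the decision to open it.
Chakrabarti et al.~\citep{chakrabarti2008} weigh first pulls against repeats to bound the long-run reward when arms expire; in Lemma~\ref{lem:breakeven} the horizon plays the role of their lifetime.
Our contribution is to observe that this accounting, with one constant allowance, replaces the entire lower-bound argument for the prior-tail rate.

\section{Conclusion}

The prior-tail rate comes from asking whether one fresh arm can pay for itself.
At allowance $y$, its first pull loses $r-y$ on average and its repeats recover at most $(T-1)g(y)$.
The two balance when $g(y)$ is of order $1/T$.
This one relation gives the price $\Theta(L/T)$, the tolerance $\Theta(T^{-1/(\alpha+1)})$, and the regret $\Theta(T^{\alpha/(\alpha+1)})$.

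\appendix

\section{Proof of Proposition~\ref{prop:sharp}: The Sharp Constant}
\label{app:sharp}

This appendix is not used in the proof of Theorem~\ref{thm:rate}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We locate the root, bound the regret there, and then let $T$ grow.

\paragraph{The root.}
The function $h(y)=y+(T-1)g(y)$ is continuous and strictly increasing, with $h(0)=0$.
Since $Y$ is not constant, $g(r)>0$ and so $h(r)>r$.
Thus $h(b)=r$ has a unique solution $b=b_T$, and it lies in $(0,r)$.
Lemma~\ref{lem:breakeven} gives $R_T^\star\ge Tb$.
Also
\begin{equation}
\label{eq:root}
  b\,p(b)\ge g(b)=\frac{r-b}{T-1}>0.
\end{equation}

\paragraph{The upper bound.}
Let $\tau$ be the first index with $Y_\tau\le b$, so that $\E[\tau]=1/p(b)$.
The reservation policy pulls each arm before $\tau$ at most once, arm $\tau$ at most $T$ times, and no later arm.
Its total loss is therefore at most
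\[
  \sum_{i\ge1}\one\{\tau\ge i\}\,\bigl(Y_i+(T-1)\,Y_i\,\one\{Y_i\le b\}\bigr).
\]
The event $\{\tau\ge i\}$ is independent of $Y_i$, and $\E[Y\one\{Y\le b\}]=b\,p(b)-g(b)$.
Taking expectations and using $h(b)=r$ gives
\[
  R_T(b)\le\frac{r+(T-1)\bigl(b\,p(b)-g(b)\bigr)}{p(b)}=(T-1)\,b+\frac{b}{p(b)}.
\]
By~\eqref{eq:root}, $b/p(b)\le(T-1)b^2/(r-b)$.
The right side is thus at most $(T-1)\,br/(r-b)\le Tb/(1-b/r)$.

\paragraph{The limit.}
Suppose $p(y)>0$ for all $y>0$, and fix $\delta>0$.
Then $g(\delta)>0$, so for large $T$ we have $h(\delta)>r$ and hence $b_T<\delta$.
Thus $b_T\to0$, and the ratio of the outer bounds in the proposition tends to $1$.
Finally, $\lambda_{b_T}=L(r-b_T)/(T-1)\sim Lr/T$.
\end{proof}

\end{document}
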